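# Two Lookback Windows Are Necessary and Sufficient for Order-Optimal Moment-Based Online Portfolio Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—A mean-variance investor sees the market only through sample moments over lookback windows. We determine what this costs against the best constant rebalanced portfolio when returns are adversarial and bounded by ε. With one long window, the minimax regret per period is (1+o(1))ε³/6 as ε → 0, however the moments are shrunk or otherwise processed. A fixed blend of two ordinary mean-variance portfolios, one third on a long window and two thirds on a shorter one, loses at most (1+o(1))ε⁴. With arbitrarily many long windows, the minimax rate is (1+o(1))ε⁴/8. None of these rates depends on the number of assets. For moments up to order k, the second window improves the rate from order ε^(k+1) to order ε^(2k), and we identify the leading constants for one window and for arbitrarily many.**

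***Index Terms*—Universal portfolio, mean-variance portfolio, lookback window, minimax regret, polynomial approximation.**

## I. Introduction

Universal portfolios match the growth rate of the best constant rebalanced portfolio (BCRP) on every sequence of returns [1], [2]. The mean-variance portfolio (MVP) [3] is computed from two sample moments, usually taken over a lookback window. Shi and Palomar [4] relate the two approaches. Their SAOFTRL algorithm combines regularized leaders over the geometric covering intervals of [5]. Through a second-order expansion, they interpret it as a combination of shrinkage MVPs over several windows, whose purpose is to follow a changing market.

This interpretation raises a question. *If an investor really has only the moments, how much of the worst-case guarantee survives, and does the number of windows matter?* Against a fixed benchmark, extra windows appear to have no role. We show that a second window changes the order of the regret, and that further windows do not.

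Quadratic approximations of expected utility go back to [6], [7]. For stationary ergodic markets, the growth lost by semi-log-optimal and Markowitz-type strategies is bounded in [8], [9] through third-order Taylor remainders. Polynomial surrogates give approximate sufficient statistics for Bayesian inference [10] and moment-based lower bounds on the wealth of a universal portfolio [11]. These works analyze particular procedures. Logarithmic regret is attainable with as little memory as a covariance matrix [12], [13], but those algorithms store expansions around their own past portfolios, rather than moments of the returns. To our knowledge, the adversarial minimax regret of moment-based rules, and its dependence on the windows, has not been determined.

Our contributions, summarized in Table I, are the following.

- We prove that a fixed blend of two windows has a regret rate quadratic in the error of a polynomial approximation to marginal utility (Theorem 1).
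- We find the minimax rate of a single window with its leading constant (Theorem 2). The lower bound covers every measurable rule. It cannot be obtained from i.i.d. markets.
- We find the minimax rate of arbitrarily many long windows (Theorem 3). The blend is within a factor $8+O(\epsilon)$ of it.

**TABLE I.** Minimax regret per period, to leading order as $\epsilon\to0$ with $k$ fixed.

| Windows | Mean and covariance | Moments up to order $k$ |
|---|---|---|
| One | $\epsilon^3/6$ | $\frac{4}{k+1}(\epsilon/2)^{k+1}$ |
| Two | between $\epsilon^4/8$ and $\epsilon^4$ | between $2(\epsilon/2)^{2k}$ and $16(\epsilon/2)^{2k}$ |
| Arbitrarily many | $\epsilon^4/8$ | $2(\epsilon/2)^{2k}$ |

Section II sets up the model, and Section III analyzes the blend. Sections IV and V treat one window and many windows. Section VI concludes. The lemmas are proved in the Appendix.

## II. Preliminaries

### A. Market and Regret

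Throughout, $N\ge2$, $k\ge2$, $T\ge2$ and $0<\epsilon\le1/4$. The price relatives $\mathbf x_t=\mathbf 1+\mathbf r_t$ lie in $J^N$, where $J=[1-\epsilon,1+\epsilon]$. Portfolios lie in the simplex $\mathcal W$, and the regret is

$$R_T=\max_{\mathbf u\in\mathcal W}\sum_{t=1}^T\log\frac{\mathbf u^\top\mathbf x_t}{\mathbf b_t^\top\mathbf x_t}.$$

Constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise.

### B. Moment Rules and Lookback Windows

Let $\Phi(\mathbf x)$ be the vector of all monomials in $\mathbf x$ of degrees $1,\dots,k$. Put $M_I=\sum_{t\in I}\Phi(\mathbf x_t)$ for an interval $I$, and $\Phi(P)=\mathbb E_P\Phi(\mathbf x)$ for a law $P$. When $k=2$, knowing $M_I$ amounts to knowing the sample mean and covariance over $I$.

For a divisor $L$ of $T$, cut time into blocks of length $L$, as one level of the geometric covering does. Let $q(t)$ be the first period of the block containing $t$. The *window of scale $L$* is $W_L(t)=[q(t),t-1]$. In particular, $W_T(t)$ is the entire past.

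- A *one-window rule* of scale $L$ plays $\mathbf b_t=\psi_t(M_{W_L(t)})$.
- An *all-window rule* of scale $L$ may also use $M_I$ for every completed block $I$.

The maps $\psi_t$ are arbitrary Borel maps and may depend on all parameters. The first class includes every shrinkage scheme computed from the window's moments. The second includes every rule that uses any number of windows whose scales are multiples of $L$.

Very short blocks reveal individual returns, so our lower bounds concern $L\to\infty$. We write $o_L(1)$ for a term that vanishes in this limit for fixed $k,\epsilon$, uniformly in $N$, $T$ and the rule. The lower bounds use oblivious random markets, so they also hold in expectation for randomized rules.

### C. Polynomial Utilities

Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$, and define

$$\rho=\frac{\epsilon}{1+\sqrt{1-\epsilon^2}},\qquad \gamma=\frac{4\rho^{k+1}}{(k+1)(1-\rho^2)},\qquad \delta=\frac1{\mathsf T_k(1/\epsilon)}=\frac{2\rho^k}{1+\rho^{2k}}.$$

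The Chebyshev recurrence gives $\mathsf T_{k+1}(1/\epsilon)\ge7\,\mathsf T_k(1/\epsilon)$, and hence

$$\delta\le 7^{2-k}\,\frac{\epsilon^2}{2-\epsilon^2}.\tag{1}$$

We use two classical constructions of approximation theory [14]. One approximates the logarithm and the other its derivative.

**Lemma 1:**

(a) Some polynomial $V$ of degree at most $k$ satisfies $|\log y-V(y)|\le\gamma/2$ on $J$.

(b) The equations $yU'(y)=1-\delta\,\mathsf T_k((1-y)/\epsilon)$ and $U(1)=0$ define a polynomial $U$ of degree $k$. On $J$,

$$|yU'(y)-1|\le\delta,\qquad |U'(y)|\le2,\qquad -U''(y)\ge\alpha:=\frac{1-3\epsilon}{(1+\epsilon)^2}.$$

For $k=2$ we have $U(1+r)=(1+\delta)(r-r^2/2)$, a multiple of the quadratic utility used in [4].

## III. Proposed Method

### A. The Two-Window Blend

For an interval $I$ and a weight $\beta\ge1$, define

$$\mathrm{Lead}(I)=\arg\max_{\mathbf b\in\mathcal W}\ \sum_{s\in I}U(\mathbf b^\top\mathbf x_s)-\frac\beta2\|\mathbf b\|_2^2 .$$

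This depends on the data only through $M_I$. For $k=2$ it is the shrinkage MVP of [4, Eq. (28)], with zero prediction term and a rescaled $\beta$.

> **Algorithm 1** Two-Window Blend
>
> **Parameters:** $\beta\ge1$ and a divisor $L$ of $T$.
>
> **For** $t=1,\dots,T$:
> 1. Compute $\mathbf a_t=\mathrm{Lead}(W_T(t))$ and $\mathbf c_t=\mathrm{Lead}(W_L(t))$.
> 2. Play $\mathbf b_t=\frac13\mathbf a_t+\frac23\mathbf c_t$.

**Theorem 1:** On every sequence in $J^N$, Algorithm 1 satisfies

$$R_T\le\frac{4\delta^2}{\alpha(1-\epsilon)^2}\,T+O\Big(\frac TL(\beta+N\log T)+LN\log T\Big).$$

The rate is $4\delta^2(1+O(\epsilon))$, which is $\epsilon^4(1+O(\epsilon))$ for $k=2$. For constant $\beta$ and $L$ of order $\sqrt T$, the remainder is $O(N\sqrt T\log T)$.

### B. Regret Analysis

Part (a) of the next lemma is the standard bound for regularized leaders [12], [15]. Part (b) says that the long-window portfolio moves little within blocks.

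**Lemma 2:** For every sequence and every $\mathbf u\in\mathcal W$:

(a) $\sum_t[U(\mathbf u^\top\mathbf x_t)-U(\mathbf a_t^\top\mathbf x_t)]\le O(\beta+N\log T)$.

(b) $\sum_t|(\mathbf a_t-\mathbf a_{q(t)})^\top\mathbf x_t|\le O(LN\log T)$.

If $\mathbf a_t$ is often far from $\mathbf u$, their midpoint earns a diversification gain. The midpoint moves slowly, so the shorter window collects this gain. A related use of convexity underlies the star estimator [16], [17].

*Proof of Theorem 1:* For a sequence $\mathbf p=(\mathbf p_t)$, write

$$F(\mathbf p)=\sum_tU(\mathbf p_t^\top\mathbf x_t),\qquad \|\mathbf p\|^2=\sum_t(\mathbf p_t^\top\mathbf x_t)^2 .$$

On portfolio sequences, $F$ is $\alpha$-strongly concave in this seminorm. Let $\mathbf u$ be the BCRP, viewed as a constant sequence. Let $\mathcal E$ be the remainder in the theorem, with a sufficiently large constant.

Lemma 2(a) gives $F(\mathbf a)\ge F(\mathbf u)-\mathcal E$. Apply the same bound to $\mathbf c$ on each block, with the comparator $(\mathbf a_{q(t)}+\mathbf u)/2$, which is constant there. Together with Lemma 2(b), this yields

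$$F(\mathbf c)\ge F\Big(\frac{\mathbf a+\mathbf u}2\Big)-2\mathcal E\ge F(\mathbf u)+\frac\alpha8\|\mathbf a-\mathbf u\|^2-3\mathcal E .$$

Using strong concavity again,

$$\begin{aligned}F(\mathbf b)&\ge\tfrac13F(\mathbf a)+\tfrac23F(\mathbf c)+\tfrac\alpha9\|\mathbf c-\mathbf a\|^2\\&\ge F(\mathbf u)+\tfrac\alpha{12}\|\mathbf a-\mathbf u\|^2+\tfrac\alpha9\|\mathbf c-\mathbf a\|^2-3\mathcal E .\end{aligned}$$

We have $\|\mathbf b-\mathbf u\|\le\|\mathbf a-\mathbf u\|+\frac23\|\mathbf c-\mathbf a\|$. By Cauchy–Schwarz, $(X+\frac23Y)^2\le16(X^2/12+Y^2/9)$. Therefore

$$F(\mathbf u)-F(\mathbf b)\le-\frac\alpha{16}\|\mathbf b-\mathbf u\|^2+3\mathcal E.\tag{2}$$

By Lemma 1(b), $\log-U$ is $\delta/(1-\epsilon)$-Lipschitz on $J$. With $\Delta_t=|(\mathbf b_t-\mathbf u)^\top\mathbf x_t|$, (2) gives

$$R_T\le\sum_t\Big(\frac{\delta\Delta_t}{1-\epsilon}-\frac{\alpha\Delta_t^2}{16}\Big)+3\mathcal E\le\frac{4\delta^2T}{\alpha(1-\epsilon)^2}+3\mathcal E.\qquad\square$$

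## IV. Minimax Rate of a Single Window

### A. Main Result and Upper Bound

**Theorem 2:** Some one-window rule of scale $T$ guarantees

$$R_T\le\gamma T+(N-1)\log(T+1).$$

Conversely, there is an absolute constant $C$ such that every one-window rule of scale $L$ has a sequence on which

$$R_T/T\ge\big(1-C\sqrt{\epsilon/k}\big)\gamma-o_L(1).$$

The two rates agree to leading order whenever $\epsilon\to0$ or $k\to\infty$. The lower bound applies to each component of Algorithm 1 separately.

*Proof of the upper bound:* We run Cover's mixture with $V$ in place of the logarithm, in the spirit of [10], [11]. Let

$$Z_t=\int_{\mathcal W}\exp\Big(\sum_{s\le t}V(\mathbf b^\top\mathbf x_s)\Big)\,d\mathbf b,$$

where $d\mathbf b$ is the uniform probability measure. Let $\mathbf b_t$ be the mean of the density proportional to the integrand of $Z_{t-1}$. This is a one-window rule.

Lemma 1(a) gives $Z_t/Z_{t-1}\le e^{\gamma/2}\,\mathbf b_t^\top\mathbf x_t$ and $Z_T\ge e^{-\gamma T/2}\int\prod_t\mathbf b^\top\mathbf x_t\,d\mathbf b$. The last integral is at least $(T+1)^{-(N-1)}$ times the wealth of the BCRP [2, Theorem 1]. Combining these three inequalities proves the bound. $\square$

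For $k=2$, the plain MVP $\mathbf a_t$ is also optimal to leading order. Indeed,

$$\log(1+r)-(1+\epsilon^2/4)(r-r^2/2)=r^3/3-\epsilon^2r/4+O(\epsilon^4),$$

and $|r^3/3-\epsilon^2r/4|\le\epsilon^3/12$ for $|r|\le\epsilon$. Lemma 2(a) then bounds its regret rate by $\epsilon^3/6+O(\epsilon^4)$.

### B. Twin Laws and Masks

For lower bounds it suffices to take $N=2$, since further assets can duplicate the second one. Put $n=k+1$ and $\xi=\log(x_1/x_2)$.

The first tool is a pair of laws that have the same moments but favor different assets. It rests on the familiar duality between moment matching and best approximation (see, e.g., [18]). We also need the two assets to stay close to each other.

**Lemma 3:** There is a law $P^+$ on $J^2$ whose image $P^-$ under exchange of the assets satisfies $\Phi(P^-)=\Phi(P^+)$. Under $P^+$,

$$|\xi|\le\frac{5\epsilon}n,\qquad \mathbb E|\xi|\ge\frac\epsilon{n^2},\qquad \Big(1-\frac{2\epsilon}n\Big)\gamma\le g:=\mathbb E\xi\le\gamma .$$

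The second tool prevents a discontinuous rule from reading the history off small fluctuations of the moments. Let $d$ be the dimension of $\Phi$, and let $m=\lceil L^{3/4}\rceil$. A *mask* consists of $m$ copies of each of $d$ independent uniform points $\mathbf z_1,\dots,\mathbf z_d\in J^2$. It occupies $dm=o(L)$ periods and contributes $m\zeta$ to the moments, where $\zeta=\sum_i\Phi(\mathbf z_i)$.

**Lemma 4:** Let $(\mathbf v,\mathbf e,\mathbf x)\in\mathbb R^d\times\mathbb R^d\times J^2$ be independent of $\zeta$, with $\mathbb E\|\mathbf e\|_2=O_{k,\epsilon}(\sqrt L)$. Uniformly over Borel maps $\psi:\mathbb R^d\to\mathcal W$,

$$\mathbb E\log\big(\psi(m\zeta+\mathbf v+\mathbf e)^\top\mathbf x\big)=\mathbb E\log\big(\psi(m\zeta+\mathbf v)^\top\mathbf x\big)+o_L(1).$$

### C. Proof of the Lower Bound

For most of a block, one asset has a visible lead while the other accumulates an advantage that the moments do not record. A short final phase reverses the visible lead. We randomize this phase so that the current moments do not reveal the direction in which the lead is moving.

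*a) A family of laws:* Let $P^0=(P^++P^-)/2$. Draw a point from $P^+$ and give its larger coordinate to asset 1. Call the resulting law $Q^+$, and call its mirror image $Q^-$. Then $(Q^++Q^-)/2=P^0$. For $|\lambda|\le1$ and $\tau\in\{-1,0,1\}$, define

$$\begin{aligned}P_{\lambda,\tau}&=|\lambda|\,Q^{\operatorname{sgn}\lambda}+(1-|\lambda|)P^\tau\\&=P^0+\frac\lambda2(Q^+-Q^-)+\frac{\tau(1-|\lambda|)}2(P^+-P^-).\end{aligned}\tag{3}$$

The moments of this law are affine in $\lambda$ and do not depend on $\tau$.

With expectations under $P^+$, set

$$\lambda_0=\frac{2(g+\mathbb E\xi^2)}{\mathbb E|\xi|},\qquad \eta=2\sqrt{\lambda_0}.$$

By Lemma 3 and $\rho\le\min\{\epsilon,1/7\}$,

$$\lambda_0\le2\gamma n^2/\epsilon+10\epsilon/n=O(\epsilon/k).$$

We may assume $\eta<1$. Otherwise the claimed bound is nonpositive for large $C$, and a flat market proves it.

Write $K(P)=\max_{\mathbf b}\mathbb E_P\log\mathbf b^\top\mathbf x$. Since $|\xi|\le1$,

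$$\mathbb E_{P^\tau}e^{-\xi}\le1+g+\mathbb E\xi^2,\qquad \mathbb E_{Q^+}e^{-\xi}\le1-\tfrac12\mathbb E|\xi| .$$

Thus $\mathbb E[x_2/x_1]\le1$ under $P_{\lambda_0,\tau}$, for every $\tau$. This is the first-order condition for asset 1 alone to attain $K(P_{\lambda_0,\tau})$. Symmetrically, asset 2 alone attains $K(P_{-\lambda_0,\tau})$.

*b) A random path:* Let $\Lambda$ be the continuous even function with $\Lambda(\phi+1)=-\Lambda(\phi)$ that equals $\lambda_0$ on $[0,\frac{1-\eta}2]$, equals $-\lambda_0$ on $[\frac{1+\eta}2,1]$, and is linear in between. Draw $\omega$ uniformly from $[0,2)$. For $s\in[0,1]$, put

$$\phi(s)=\omega+\frac{(s-1+\eta)_+}{\eta},\qquad \lambda(s)=\Lambda(\phi(s))+\mathbb 1\{s>1-\eta\}\,\frac s\eta\,\Lambda'(\phi(s)),$$

where $\Lambda'$ is the right derivative. Then $|\lambda(s)|\le\lambda_0+2\lambda_0/\eta^2\le1$, and

$$\int_0^s\lambda(s')\,ds'=s\,\Lambda(\phi(s)).\tag{4}$$

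Let $A$ be the event $|\Lambda(\omega)|=\lambda_0$, which has probability $1-\eta$. Set $\tau(s)=-\operatorname{sgn}\Lambda(\omega)$ if $A$ holds and $s\le1-\eta$. Otherwise set $\tau(s)=0$. Write $P_s=P_{\lambda(s),\tau(s)}$.

*c) The market:* Every block uses the same $\omega$ and begins with a fresh mask. Given $\omega$, the remaining $L'=L-dm$ periods are independent, and the $i$th has law $P_{i/L'}$. The functions $\lambda$ and $\tau$ have bounded variation, uniformly in $\omega$. Sums over $i$ may therefore be replaced by integrals with error $O_{k,\epsilon}(1)$.

Define

$$K_0=\mathbb E\,K(P_{\Lambda(\omega),0}),\qquad g'=(1-\lambda_0)g/2 .$$

*d) The investor:* Let $s=i/L'$. If $s\le1-\eta$, even an investor who knows $\omega$ has expected log return at most $\mathbb E K(P_s)$. On $A$, the leading asset is optimal by step a), and the last term of (3) lowers its growth by $g'$. Hence

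$$\mathbb EK(P_s)=K_0-(1-\eta)g'.$$

Now let $s>1-\eta$. By (3) and (4), the rule's input is

$$m\zeta+i\,\Phi(P_{\Lambda(\phi(s)),0})+\mathbf e .$$

Here $\mathbf e$ is a sum of bounded, conditionally independent, centered vectors plus a bounded discretization error, so $\mathbb E\|\mathbf e\|_2=O_{k,\epsilon}(\sqrt L)$. Lemma 4 removes $\mathbf e$ at cost $o_L(1)$. The portfolio then depends only on $\zeta$ and $\Lambda(\phi(s))$.

The variable $\phi(s)$ is uniform modulo 2. Moreover, $\Lambda$ is even and $\Lambda'$ is odd almost everywhere. Consequently,

$$\mathbb E[\lambda(s)\mid\Lambda(\phi(s))]=\Lambda(\phi(s)).$$

Since $P_{\lambda,0}$ is affine in $\lambda$, the conditional law of the next price relative is $P_{\Lambda(\phi(s)),0}$. The expected log return is therefore at most $K_0+o_L(1)$.

Averaging over both phases, the investor's expected log return per period is at most

$$K_0-(1-\eta)^2g'+o_L(1).\tag{5}$$

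*e) The benchmark:* Since $\Lambda(\phi(1))=-\Lambda(\omega)$, (3) and (4) give

$$\int_0^1P_s\,ds=P_{-\Lambda(\omega),0}+(1-\eta)\,\tau(0)\,\frac{1-\lambda_0}2\,(P^+-P^-).$$

Hold a portfolio attaining $K(P_{-\Lambda(\omega),0})$ throughout all blocks. By symmetry, this value equals $K(P_{\Lambda(\omega),0})$. On $A$, take the portfolio to be the initially trailing asset, whose growth the last term raises by $(1-\eta)g'$. The expected log return per period is then at least

$$K_0+(1-\eta)^2g'-o_L(1).\tag{6}$$

Subtracting (5) from (6) gives

$$\mathbb ER_T/T\ge(1-\eta)^2(1-\lambda_0)\,g-o_L(1).$$

Lemma 3 and $\eta=O(\sqrt{\epsilon/k})$ complete the proof. $\square$

## V. Minimax Rate of Arbitrarily Many Windows

Put $\bar\gamma=-\delta-\log(1-\delta)=\frac12\delta^2(1+O(\delta))$.

**Theorem 3:** Some all-window rule of scale $L$ guarantees

$$R_T\le\bar\gamma T+\sqrt{LT\log N}.$$

Conversely, every all-window rule of scale $L$ has a sequence on which

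$$R_T/T\ge\Big(1-\frac{3k\delta}\epsilon\Big)\frac{\delta^2}2-o_L(1).$$

By (1), $3k\delta/\epsilon$ is at most $24/31$ and is $O(\epsilon/k)$. Thus the rate of Algorithm 1 is within an absolute constant factor of the optimum for all $k$, $\epsilon$ and $N$.

### A. Proof of the Upper Bound

For $y,z\in J$, let $v=yU'(y)\in[1-\delta,1+\delta]$. Maximizing over $z/y>0$ gives

$$\log(z/y)-U'(y)(z-y)\le v-1-\log v\le\bar\gamma.\tag{7}$$

Hold one portfolio $\mathbf b$ during each block $I$. Update it by exponential weights with the gain vector $\sum_{t\in I}U'(\mathbf b^\top\mathbf x_t)\,\mathbf r_t$. This vector is determined by $\mathbf b$ and $M_I$, so the result is an all-window rule. Its entries lie in $[-L/2,L/2]$.

Over $T/L$ rounds with gains in an interval of length $L$, tuned exponential weights has linear regret at most $L\sqrt{(T/2L)\log N}$ [19, Theorem 2.2]. Summing (7) with $y=\mathbf b_t^\top\mathbf x_t$ and $z=\mathbf u^\top\mathbf x_t$ proves the bound. $\square$

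### B. Proof of the Lower Bound

*a) Two laws:* Consider the interval $J'=[\frac{1-\epsilon}{1-\delta},\frac{1+\epsilon}{1+\delta}]$, with midpoint $\bar y$. Its half-width is $\epsilon'\bar y$, where $\epsilon'=(\epsilon-\delta)/(1-\epsilon\delta)$. Let $\delta'=1/\mathsf T_k(1/\epsilon')<\delta$.

For $X\ge4$, the identity $\mathsf T_k(X)=\cosh(k\operatorname{arccosh}X)$ gives

$$\frac{d\log\mathsf T_k(X)}{d\log X}\le \frac{kX}{\sqrt{X^2-1}}\le1.1k .$$

Since $\epsilon'/\epsilon\ge1-\delta/\epsilon$, it follows that

$$(\delta'/\delta)^2\ge(1-\delta/\epsilon)^{2.2k}>1-3k\delta/\epsilon.\tag{8}$$

For nodes $y_0<\dots<y_k$ in $J'$, define probabilities $w_j\propto1/(y_j\prod_{i\ne j}|y_j-y_i|)$ and put $\kappa=\sum_j(-1)^jw_j$. If $p$ has degree at most $k$ and $p(0)=0$, the $k$th divided difference of $p(y)/y$ vanishes. That is,

$$\sum_j(-1)^jw_j\,p(y_j)=0.\tag{9}$$

Take the nodes to be the extremal points of $\mathsf T_k((1-y/\bar y)/\epsilon')$ on $J'$. Applying (9) to $p(y)=1-\delta'\,\mathsf T_k((1-y/\bar y)/\epsilon')$ gives $\kappa=\delta'$. By continuity and (8), we can move the nodes to rational points of $J'$ while keeping

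$$0<\kappa<\delta,\qquad \kappa^2\ge(1-3k\delta/\epsilon)\delta^2 .$$

The $w_j$ are then rational, with a common denominator $L_0$.

Let $S^\pm$ put mass $w_j$ on the point

$$y_j\big(1\pm(-1)^j\kappa,\ 1\mp(-1)^j\kappa\big)\in J^2 .$$

For a monomial of degree $i\in[1,k]$, the two expectations differ by a multiple of $\sum_j(-1)^jw_jy_j^i$. Hence $\Phi(S^+)=\Phi(S^-)$ by (9).

Put $K_1=\sum_jw_j\log y_j$. Under $(S^++S^-)/2$, Jensen's inequality shows that no portfolio has expected log return above $K_1$. Under either law separately, the favored asset earns

$$K_1+\tfrac{1+\kappa}2\log(1+\kappa)+\tfrac{1-\kappa}2\log(1-\kappa)\ge K_1+\kappa^2/2 .$$

*b) The market:* Draw one fair sign for the whole horizon. Start each block with a fresh mask. Follow it with as many cycles of length $L_0$ as fit, and pad with $(1,1)$. Each cycle lists the atoms of the selected law with multiplicities $w_jL_0$, in uniformly random order.

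The moments of completed blocks depend only on their masks, on which we condition. During the cycles, the moments of the current block equal $m\zeta$, plus a deterministic vector, plus an error $O_{k,\epsilon}(1)$. Lemma 4 removes the error, after which the portfolio is independent of the next price relative. The investor therefore earns at most $K_1+o_L(1)$ per period in expectation. The favored asset earns at least $K_1+\kappa^2/2-o_L(1)$. $\square$

### C. Connection With SAOFTRL and Average-Case Performance

On i.i.d. returns, one window already attains the rate $\bar\gamma$, in line with the small-risk expansion of [6]. Indeed, the optimality condition for $\mathbf a_{t+1}$ and (7) give

$$\frac1t\sum_{s\le t}\log\frac{\mathbf u^\top\mathbf x_s}{\mathbf a_{t+1}^\top\mathbf x_s}\le\bar\gamma+\frac\beta t\qquad\text{for all }\mathbf u\in\mathcal W .$$

The uniform law of large numbers on $\mathcal W$ then yields $\mathbb ER_T\le\bar\gamma T+o(T)$. The larger rate in Theorem 2 therefore comes from the ordering of the returns. A second window removes this effect up to a constant factor.

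SAOFTRL itself uses exact logarithmic losses, so our lower bounds do not conflict with its regret analysis. They show that its mean-variance interpretation, restricted to long windows, is not universal. Theorem 1 supplies a further reason to combine windows, which applies even when the benchmark never changes.

## VI. Conclusion and Future Directions

For an investor who sees $k$ moments, one long window costs order $\epsilon^{k+1}$ per period, two windows cost order $\epsilon^{2k}$, and further long windows improve only the constant. As $\epsilon\to0$, a single window needs $2k-1$ moments to match the order that two windows reach with $k$.

We have not determined the exact two-window constant, which lies between $1/8$ and $1$ for mean-variance rules. Our windows restart at block boundaries, as in SAOFTRL, and the lower bounds do not cover sliding or exponentially weighted windows. The results concern long-run rates, and we make no empirical claim about short horizons.

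## Appendix

### A. Proof of Lemma 1

(a) Put $n=k+1$, $z=e^{i\theta}$ and

$$y(\theta)=1-\epsilon\cos\theta=\frac{|1-\rho z|^2}{1+\rho^2}.$$

Then

$$\ell(\theta):=\log y(\theta)=-\log(1+\rho^2)-2\sum_{j\ge1}\frac{\rho^j}j\cos j\theta.\tag{10}$$

For $0\le s<1$, the Blaschke product

$$B_s(z)=z^k\frac{z-s}{1-sz}=-sz^k+(1-s^2)\sum_{j\ge0}s^jz^{n+j}\tag{11}$$

has modulus one on the unit circle. By (10) and (11), all frequencies above $k$ cancel in

$$\ell(\theta)+2\int_0^\rho\frac{s^k}{1-s^2}\operatorname{Re}B_s(z)\,ds .$$

This even function therefore equals $V(y(\theta))$ for a polynomial $V$ of degree at most $k$. The added term has absolute value at most $2\rho^n/(n(1-\rho^2))=\gamma/2$.

(b) The right side of the defining equation vanishes at $y=0$, so $U'$ is a polynomial of degree $k-1$. The first two bounds follow from $|\mathsf T_k|\le1$ on $[-1,1]$. Differentiating, and using $|\mathsf T_k'|\le k^2$ there, gives

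$$-y^2U''(y)=1-\delta\,\mathsf T_k-\frac{\delta y}\epsilon\,\mathsf T_k'\ge1-\delta\big(1+k^2(1+1/\epsilon)\big).$$

By (1), the subtracted term is at most $(5\epsilon^2+4\epsilon)/(2-\epsilon^2)\le3\epsilon$. $\square$

### B. Proof of Lemma 2

Let $\mathbf A_t=\beta\mathbf I+\alpha\sum_{s\le t}\mathbf r_s\mathbf r_s^\top$, and note that $0.16\le\alpha\le1$. Let $H_t$ be the objective maximized by $\mathbf a_{t+1}$. Strong concavity of $H_t$ and optimality of $\mathbf a_t$ for $H_{t-1}$ give

$$\tfrac12\|\mathbf a_{t+1}-\mathbf a_t\|_{\mathbf A_t}^2\le H_t(\mathbf a_{t+1})-H_t(\mathbf a_t)\le2\,|\mathbf r_t^\top(\mathbf a_{t+1}-\mathbf a_t)| .$$

Hence

$$\|\mathbf a_{t+1}-\mathbf a_t\|_{\mathbf A_t}\le4\|\mathbf r_t\|_{\mathbf A_t^{-1}}.\tag{12}$$

Also, $\alpha\|\mathbf r_t\|^2_{\mathbf A_t^{-1}}=1-\det\mathbf A_{t-1}/\det\mathbf A_t$. Bounding the determinant through the trace gives

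$$\alpha\sum_t\|\mathbf r_t\|^2_{\mathbf A_t^{-1}}\le\log\frac{\det\mathbf A_T}{\det\mathbf A_0}\le N\log(1+T).\tag{13}$$

(a) Telescoping $H_t(\mathbf a_{t+1})\le H_{t-1}(\mathbf a_t)+U(\mathbf a_{t+1}^\top\mathbf x_t)$ shows that

$$\sum_t[U(\mathbf u^\top\mathbf x_t)-U(\mathbf a_{t+1}^\top\mathbf x_t)]\le\beta/2 .$$

By (12), replacing $\mathbf a_{t+1}$ with $\mathbf a_t$ costs at most $8\sum_t\|\mathbf r_t\|^2_{\mathbf A_t^{-1}}$. Now apply (13).

(b) For a block $I$ starting at $q$, put $\mathbf A=\mathbf A_{q-1}$ and $\sigma=\sum_{t\in I}\|\mathbf r_t\|_{\mathbf A^{-1}}^2$. By (12) and $\mathbf A_t\succeq\mathbf A$ on $I$,

$$\sum_{t\in I}|(\mathbf a_t-\mathbf a_q)^\top\mathbf x_t|\le4\Big(\sum_{t\in I}\|\mathbf r_t\|_{\mathbf A^{-1}}\Big)^2\le4L\sigma .$$

The left side is also at most $L$, so it is $O(L\log(1+\alpha\sigma))$. Finally, $1+\alpha\sigma\le\det\mathbf A_{q+L-1}/\det\mathbf A$. Sum over the blocks and use (13). $\square$

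### C. Proof of Lemma 3

Let $h=\pi/n$ and

$$\chi(\theta)=\ell(\theta)-\tfrac12[\ell(\theta+h)+\ell(\theta-h)].$$

Let $\mathcal T$ be the space of real trigonometric polynomials of degree at most $k$. Define $g$ as the uniform distance from $\chi$ to $\mathcal T$.

The function $B_\rho$ winds $n$ times around the unit circle, so $\operatorname{Re}B_\rho$ alternates between $\pm1$ at $2n$ points. A nonzero member of $\mathcal T$ has at most $2k<2n$ zeros. Hence $\operatorname{Re}B_\rho$ is at distance one from $\mathcal T$.

By (10) and (11), the coefficient of $\cos((n+j)\theta)$ in $\chi+\gamma\operatorname{Re}B_\rho$, for $j\ge0$, is

$$2\rho^{n+j}\Big(\frac2n-\frac{1+\cos jh}{n+j}\Big)\in\Big[0,\ \frac{2(2+\pi)\,j\rho^{n+j}}{n^2}\Big].$$

These coefficients sum to at most

$$\gamma\,\frac{(2+\pi)\rho(1+\rho)}{2n(1-\rho)}\le\frac{2\epsilon}n\gamma .$$

Thus $g\ge(1-2\epsilon/n)\gamma$.

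By the Hahn–Banach and Riesz theorems, a signed measure of total variation one annihilates $\mathcal T$ and integrates $\chi$ to $g$. It annihilates constants, so it equals $(\mu_+-\mu_-)/2$ for probability measures $\mu_\pm$.

Define $P^+$ as follows, with an independent fair sign in front of $h$.

- With probability $1/2$, draw $\theta\sim\mu_+$ and output $(y(\theta),y(\theta\pm h))$.
- Otherwise, draw $\theta\sim\mu_-$ and output $(y(\theta\pm h),y(\theta))$.

Exchanging the assets amounts to exchanging $\mu_+$ and $\mu_-$. Every monomial of degree at most $k$ in the two coordinates belongs to $\mathcal T$ as a function of $\theta$. Therefore $\Phi(P^+)=\Phi(P^-)$.

By construction, $\mathbb E\xi=\frac12\int\chi\,d(\mu_+-\mu_-)=g$. Since $\mathbb EV(x_1)=\mathbb EV(x_2)$, Lemma 1(a) gives $g\le\gamma$.

Next, $|\xi|\le h\max|\ell'|\le h\epsilon/(1-\epsilon)\le5\epsilon/n$. For fixed $\theta$, the average of $|x_1-x_2|$ over the sign is

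$$\epsilon\max\{|\cos\theta|(1-\cos h),\ |\sin\theta|\sin h\}\ge\frac{\epsilon(1-\cos h)}{\sqrt2}\ge\frac{\sqrt2\,\epsilon}{n^2}.$$

As $|\xi|\ge|x_1-x_2|/(1+\epsilon)$, we obtain $\mathbb E|\xi|\ge\epsilon/n^2$. $\square$

### D. Proof of Lemma 4

The vectors $\partial_j\Phi(\mathbf z)$, for $\mathbf z\in J^2$ and $j\in\{1,2\}$, span $\mathbb R^d$. Otherwise a nonzero polynomial without constant term would be constant on $J^2$.

Choosing a basis among these vectors shows that some $d\times d$ minor of the Jacobian of $(\mathbf z_1,\dots,\mathbf z_d)\mapsto\zeta$ is a nonzero polynomial. The map is therefore a submersion almost everywhere, and $\zeta$ has a density.

Let $\varpi(a)$ be the supremum of the total variation distance between $\zeta$ and $\zeta+\mathbf w$ over $\|\mathbf w\|_2\le a$. Translation is continuous in $L^1$, so $\varpi(a)\to0$ as $a\to0$.

Log returns lie in an interval of length less than one. Conditioning on $(\mathbf v,\mathbf e,\mathbf x)$ and applying Markov's inequality, the two expectations differ by at most

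$$\mathbb E\,\varpi(\|\mathbf e\|_2/m)\le\varpi(L^{-1/8})+O_{k,\epsilon}(L^{-1/8})=o_L(1).\qquad\square$$
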